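\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\floatstyle{ruled}
\newfloat{program}{thp}{lop}
\floatname{program}{Algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\grH}{\mathsf{H}}
\newcommand{\ver}{\mathsf{V}}
\newcommand{\edg}{\mathsf{E}}
\newcommand{\fcns}{\mathcal{F}}
\newcommand{\forms}{\mathcal{Q}}
\newcommand{\ramps}{\mathcal{R}}
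\newcommand{\rn}[1]{|#1|_{\ramps}}
\newcommand{\wh}{\widehat}
\newcommand{\screen}{\textup{\textsc{Screen}}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\KL}{KL}

\title{Generic nonparametric mechanisms cannot cancel:\\ Strong faithfulness and greedy search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning directed acyclic graph (DAG) models usually assume faithfulness, which rules out cancellations between the conditional distributions, or mechanisms, of different nodes. In linear models, no generic restriction on individual mechanisms can prevent such cancellations. We show that nonparametric models behave differently. There is a generic set of Lipschitz mechanisms such that \emph{every} network assembled from them, on \emph{every} DAG, is faithful, even if the mechanisms are tuned against one another. This set contains almost every Dirichlet process mixture of Gaussians. The result is quantitative: each active path forces a lower bound on conditional mutual information that does not depend on the size of the graph. As a consequence, greedy equivalence search is uniformly consistent under conditions that involve one mechanism at a time. Under the same conditions, a new greedy algorithm learns the equivalence class of any $d$-node DAG of bounded in-degree from $O(\log d)$ samples in time $O(d^{3}\log d)$.
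\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian network describes a random vector $X=(X_1,\ldots,X_d)$ by a directed acyclic graph (DAG) $\gr$ and one conditional density for each node:
\begin{align}
\label{eq:model}
p(x)=\prod_{j=1}^{d}f_j(x_j\given x_{\pa(j)}).
\end{align}
We call $f_j$ the \emph{mechanism} at $j$. Structure learning asks for the Markov equivalence class of $\gr$, given i.i.d.\ samples from $p$. The standard algorithms, PC \citep{sgs} and greedy equivalence search \citep[GES,][]{chickering}, succeed when $p$ is \emph{faithful}, that is, when it has no conditional independences beyond those that $\gr$ implies. Uniform and high-dimensional guarantees use \emph{strong} faithfulness, which bounds the relevant dependences away from zero.

Recently, \citet{aragam} extended the theory of GES to nonparametric models. The smoothness assumption in that work is local: each $f_j$ is positive and Lipschitz. Recovery of the equivalence class also uses faithfulness and a separation condition, and these concern all of the mechanisms at once. Some such hypothesis is needed. For the smooth density $1+\frac12\prod_{j=1}^3\cos(\pi x_j)$ on $[0,1]^3$, the variables are pairwise independent, so GES never leaves the empty graph.

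This raises the question of whether these remaining assumptions can be made local too. Is there a mild condition on a \emph{single} mechanism that plays the role of the beta-min condition in regression? Linear models suggest that there is not. However the coefficients in $X_3=\beta X_2+\gamma X_1+\text{noise}$ are chosen, with $\beta\ne0$, the mechanism $X_2=-(\gamma/\beta)X_1+\text{noise}$ cancels the effect of $X_1$ on $X_3$. This example underlies both of the main objections to faithfulness. Mechanisms that were designed or evolved together may be tuned to cancel \citep{andersen}, and even independent mechanisms often come close to cancelling in a large graph \citep{uhler}.

We show that in the nonparametric model the answer is yes. A typical conditional density carries enough information about its parents that no choice of the other mechanisms can hide it. We isolate the property responsible, call it \emph{rigidity}, and prove that it is generic and that it implies strong faithfulness with dimension-free constants.

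\subsection{Related work}
\label{sec:related}

For a fixed graph, almost every parameter is faithful in linear Gaussian models \citep{sgs} and in multinomial models \citep{meek}. The closest work to ours is \citet{boeken}, who prove that faithful networks are open and dense in several nonparametric classes. These results say that the unfaithful \emph{tuples} $(f_1,\ldots,f_d)$ form a small set. They leave open what happens when the mechanisms are chosen jointly, and they do not bound the strength of any dependence. We show that the unfaithful tuples avoid a \emph{product} of generic sets. This is a stronger property, and it fails in the linear Gaussian model (Proposition~\ref{prop:linear}).

\citet{sadeghi} characterizes faithfulness through closure properties of the joint independence model. For undirected graphs, \citet{fallat} derive it from total positivity, which is a sign constraint and is not generic. Cancellation of directed paths in nonparametric models is the subject of the recent preprint \citet{cancel}. Another line of work weakens faithfulness to other conditions on the joint law \citep{ramsey,raskutti}.

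Faithfulness alone does not allow uniformly consistent causal inference \citep{robins}, which led \citet{zhang} to introduce strong faithfulness. Versions of it are assumed in the high-dimensional analyses of PC \citep{kalisch} and GES \citep{nandy}, and in the nonparametric sample complexity bounds of \citet{jamshidi} and, for poly-forests, \citet{gao}. Here it is a conclusion. For in-degree at most $s$, selective GES \citep{sges} uses a number of score evaluations whose exponent in $d$ grows with $s$, as does exhaustive search for separating sets. The exponent of our algorithm is three for every $s$, and the out-degree is unrestricted.

Several ideas in the proofs have precedents. Rigidity is a quadratic relative of the completeness condition of nonparametric instrumental variables \citep{newey}, whose genericity was studied by \citet{andrews}. Lemma~\ref{lem:condition} plays the part that weak transitivity plays in the construction of faithful distributions \citep{meek}. The covering argument for Theorem~\ref{thm:smoothed} is of the kind used for generic embeddings \citep{hunt}. Our algorithm combines the potential argument of \citet{bresler} for greedy selection with recursive removal of nodes, as in \citet{mokhtarian}.

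\subsection{Overview}

Our main result, Theorem~\ref{thm:main}, states that every network of rigid mechanisms is faithful. Moreover, if $a$ and $b$ are joined by a walk of length $\ell$ that is active given $S$, then
\[
I(X_a;X_b\given X_S)\ge\kappa_{\ell+|S|}>0,
\]
where the constants $\kappa_m$ depend only on bounds for the individual mechanisms.

Section~\ref{sec:generic} shows that rigidity is generic in the sense of Baire category, holds almost surely under Dirichlet process mixture priors, and is produced by small random perturbations. In the last case $\kappa_m\ge1/\mathrm{polylog}(d)$ with high probability, even if the perturbations at different nodes are arbitrarily dependent. Section~\ref{sec:struct} gives the consequences for greedy search. All proofs are in the appendices.

\section{Preliminaries}
\label{sec:bg}

\paragraph{Notation}
The vertex set is $\ver=\{1,\ldots,d\}$, and we write $S\cup j$ for $S\cup\{j\}$. Lebesgue measure on $[0,1]$ is $\Leb$. Entropy, mutual information and Kullback--Leibler divergence are $H$, $I$ and $\KL$, all in nats.

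\subsection{Graphical models}

Throughout, $\gr$ is the DAG in \eqref{eq:model}. The parents of $j$ are $\pa(j)$, its family is $\fa(j)=\pa(j)\cup j$, and its non-descendants are $\nd(j)$, with $j\notin\nd(j)$. We repeatedly use the fact that the conditional density of $X_j$ given $X_{\nd(j)}$ is $f_j(\cdot\given X_{\pa(j)})$.

A \emph{walk} of length $\ell\ge0$ is a sequence of $\ell+1$ nodes in which consecutive nodes are adjacent. Nodes may repeat. An interior position of the walk is a \emph{collider} if both of its edges point into it. The walk is \emph{active given $S$} if its endpoints are outside $S$, every collider is in $S$, and every other interior position is outside $S$. Two nodes are $d$-connected given $S$ if and only if such a walk joins them \citep{shachter,koster}. The density $p$ is \emph{faithful} to $\gr$ if $X_a$ and $X_b$ are dependent given $X_S$ whenever $a$ and $b$ are $d$-connected given $S$. The same statement for sets of nodes then follows. Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders.

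\subsection{Function spaces and smoothness}

Fix $L\ge2$. Let $\fcns_s$ be the set of functions $f:[0,1]\times[0,1]^s\to[1/L,L]$ that are $L$-Lipschitz for the maximum norm and satisfy $\int_0^1f(y\given t)\,dy=1$ for all $t$. With the uniform metric, $\fcns_s$ is compact. Our standing assumption is the smoothness condition of \citet{aragam}, with the bounds made explicit:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $f_j\in\fcns_{|\pa(j)|}$ for every $j$.
\end{enumerate}
We write $f_y$ for the function $t\mapsto f(y\given t)$ of the parents. A mechanism is then a curve $y\mapsto f_y$ in the space $C([0,1]^s)$.

\subsection{Binning}

Given an integer $q\ge2$, divide $[0,1]$ into $q$ bins of width $h=1/q$, and let $Z_j$ be the bin containing $X_j$. We also allow $h=0$, in which case $Z_j=X_j$. For $h>0$, $\wh H$ and $\wh I$ denote entropy and mutual information under the empirical distribution of $n$ binned observations.

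\section{Rigid mechanisms}
\label{sec:rigid}

\subsection{Definition}

There are two ways in which a node can lose a dependence. First, the law of its parents may change while its own law stays the same. The difference $\mu$ of the two parent laws then satisfies the linear equation $\int f_y\,d\mu=0$ for all $y$. Second, two other variables may be independent conditionally on the node. A conditional covariance is, up to a positive factor, quadratic in the likelihood $f_y$, so this gives a quadratic equation in $f_y$. The rest of the network determines the coefficients of these equations but not their degree. We therefore ask that the curve $y\mapsto f_y$ satisfy no such equation.

Let $\forms_s$ be the set of symmetric signed Borel measures on $[0,1]^s\times[0,1]^s$ with total variation norm at most one. For $Q\in\forms_s$, write
\[
Q(u,v)=\iint u(t)v(t')\,Q(dt,dt'),\qquad Q_f(y)=Q(f_y,f_y).
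\]
The \emph{ramps} are the functions $\varphi_r(x)=(x-r)_+$ with $r\in[0,1]$. Let $\ramps\subset C([0,1]^s)$ be the compact set consisting of the constant $1$ and the functions $t\mapsto\varphi_r(t_k)$. Put $\rn{Q}=\max_{u,v\in\ramps}|Q(u,v)|$.

\begin{defn}
\label{defn:rigid}
A mechanism $f\in\fcns_s$ is \emph{rigid} if, for every $Q\in\forms_s$ with $\rn{Q}>0$, we have $Q_f(y)\ne0$ for almost every $y$. A nondecreasing function $\omega$ on $(0,1]$ with $0<\omega(\eps)\le\eps$ is a \emph{modulus} for $f$ if, for all $\eps\in(0,1]$ and $Q\in\forms_s$,
\begin{align}
\label{eq:modulus}
\rn{Q}\ge\eps\quad\Longrightarrow\quad\Leb\{y:|Q_f(y)|<\omega(\eps)\}\le\eps.
\end{align}
\end{defn}

The definition involves neither a graph nor a distribution for the parents. A mechanism without parents is always rigid, with modulus $\eps/L^2$. A mechanism that has a modulus is clearly rigid, and the converse holds uniformly on compact sets.

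\begin{lemma}
\label{lem:compact}
The rigid mechanisms form a $G_\delta$ subset of $\fcns_s$. Every compact set of rigid mechanisms has a common modulus.
\end{lemma}

Our second and last assumption is the following.
\begin{enumerate}[label=(A\arabic*),start=2]
\item\label{A2} Every $f_j$ is rigid, with modulus $\omega$.
\end{enumerate}

\subsection{Faithfulness}

Given $m\ge1$, $L$ and $\omega$, define
\begin{align}
\label{eq:kappa}
\lambda_0=\frac{1}{12\cdot2^mL},\qquad
\lambda_{i+1}=\frac{\omega(\lambda_i^2/10)^3}{256L^5},\qquad
\kappa_m=\frac{\lambda_m^2}{4}.
\end{align}

\begin{thm}
\label{thm:main}
Let $\gr$ be any DAG and assume \ref{A1}.
\begin{enumerate}[(a)]
\item If every $f_j$ is rigid, then $p$ is faithful to $\gr$.
\item Let $a\ne b$ be joined by a walk of length $\ell$ that is active given $S$, and let $m\ge\ell+|S|$. Suppose that the mechanisms at the nodes of this walk and of $S$ have modulus $\omega$. Then for every bin width $0\le h\le\sqrt{\kappa_m}$,
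\[
I(Z_a;Z_b\given Z_S)\ge\kappa_m .
\]
In particular, $I(X_a;X_b\given X_S)\ge\kappa_m$.
\end{enumerate}
\end{thm}

In part (b) there may be any number of other paths between $a$ and $b$, and the mechanisms along them need not be rigid. The bound must depend on $\ell$, since under \ref{A1} dependence decays along a Markov chain. The theorem does not require all variables to be observed, so it applies equally to the observed margin of a network with latent variables.

\begin{remark}
\label{rem:stable}
Part (b) is stable under perturbation. Its proof uses \eqref{eq:modulus} at only $m$ values of $\eps$, and $|Q_f-Q_g|\le2L\|f-g\|_\infty$. So it continues to hold, with $\omega/2$ in place of $\omega$, if each relevant mechanism is within a fixed distance of one with modulus $\omega$. This distance depends only on $(m,L,\omega)$.
\end{remark}

\section{Genericity}
\label{sec:generic}

\subsection{Mixture priors}

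We start with explicit examples. Write $K(x)=\exp(-\|x\|_2^2/2\sigma^2)$ in any dimension, and let
\begin{align}
\label{eq:mixture}
f(y\given t)=\frac{1}{D(t)}\sum_{i=1}^\infty w_iK(y-a_i)K(t-c_i),
\end{align}
where the $w_i>0$ are summable, $a_i\in\R$, $c_i\in\R^s$, and $D(t)$ normalizes $f(\cdot\given t)$ on $[0,1]$. This function is smooth and positive, so it lies in $\fcns_s$ for some $L$.

\begin{prop}
\label{prop:mixture}
Suppose that the sums $a_i+a_{i'}$, $i\le i'$, are distinct and that the closure of $\{c_i\}$ has nonempty interior. Then the mechanism \eqref{eq:mixture} is rigid.
\end{prop}

Both conditions hold almost surely if the mixing measure is a Dirichlet process whose base measure has a positive density, whatever the prior on $\sigma$. Priors of this type are used by \citet{aragam}. Thus there is a single set of mechanisms, of prior probability one, from which no unfaithful network can be built. Mechanisms may even be reused at several nodes.

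\subsection{Random perturbations}

Let $s\ge1$ and $\rho=16s$. Let $\psi(x)=\sin(2\pi x)$ on $[0,1]$ and $\psi=0$ elsewhere. Let $\mathcal C$ consist of the constant $1$, which has frequency $0$, and the functions $t\mapsto\cos(\pi lt_k)$, which have frequency $l\ge1$. For $u\in\mathcal C$ of frequency $l$, put $b_u=(1+l)^{-\rho-2}$. Define
\[
W(y,t)=\sum_{J=0}^\infty\sum_{i=0}^{2^J-1}4^{-J}\psi(2^Jy-i)\sum_{u\in\mathcal C}b_u\,\xi_{Jiu}\,u(t),
\]
where the $\xi_{Jiu}$ are independent and uniform on $[-1,1]$. This function integrates to zero in $y$. Its supremum, its Lipschitz constant and its $C^\rho$ norm in $t$ are bounded by constants depending only on $s$.

A \emph{$(B,\sigma)$-smoothed mechanism} is a random function $f=g+\sigma W$, where $\sigma>0$, $g$ is deterministic with $\sup_y\|g_y\|_{C^\rho}\le B$, and every realization of $f$ lies in $\fcns_s$.

\begin{thm}
\label{thm:smoothed}
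There is $c=c(s,B,\sigma,L)>0$ such that, for every $x\ge1$, a $(B,\sigma)$-smoothed mechanism has modulus $\omega(\eps)=c\,x^{-4}\eps^{6\rho+53}$ with probability at least $1-e^{-x}$.
\end{thm}

\begin{cor}
\label{cor:baire}
For every $s$, the rigid mechanisms form a dense $G_\delta$ subset of $\fcns_s$.
\end{cor}

Since rigidity concerns one mechanism at a time, a union bound over the nodes is all that is needed to pass to a network.

\begin{cor}
\label{cor:random}
Let $\gr$ have in-degree at most $s$ and assume \ref{A1}. Suppose that each $f_j$ with $\pa(j)\neq\emptyset$ is distributed as a $(B,\sigma)$-smoothed mechanism. The joint law of $(f_1,\ldots,f_d)$ is arbitrary. Then with probability at least $1-\delta$, \ref{A2} holds with a deterministic modulus for which
\[
\kappa_m\ge c\,\{\log(ed/\delta)\}^{-C},
\]
where $c,C>0$ depend only on $(m,s,B,\sigma,L)$.
\end{cor}

\subsection{Comparison with linear models}

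A linear Gaussian mechanism with $s$ parents is a point of $\R^s\times(0,\infty)$, listing its coefficients and noise variance. No generic condition on these points implies faithfulness.

\begin{prop}
\label{prop:linear}
Let $E_1\subset\R\times(0,\infty)$ and $E_2\subset\R^2\times(0,\infty)$ both have full measure, or both be residual. Then there is an unfaithful linear Gaussian network on a complete three-node DAG whose non-root mechanisms lie in $E_1$ and $E_2$.
\end{prop}

The quantitative picture also differs. Take $d/3$ disjoint triangles with independent coefficients, uniform on $[-1,1]$. The total effect across a triangle has a positive density at zero, so the smallest total effect is of order $1/d$. In Corollary~\ref{cor:random} the loss is only polylogarithmic in $d$.

\section{Structure consistency}
\label{sec:struct}

\subsection{Greedy equivalence search}

We score a candidate DAG $\grH$ by the multinomial log-likelihood of the binned data, with a penalty $\tau$ per edge:
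\begin{align}
\label{eq:score}
\mathrm{score}(\grH)=-\sum_{j=1}^d\wh H(Z_j\given Z_{\pa_\grH(j)})-\tau|\edg(\grH)|.
\end{align}
This score is decomposable and constant on equivalence classes. Adding $k\to j$ to $\grH$ changes it by $\wh I(Z_k;Z_j\given Z_{\pa_\grH(j)})-\tau$. GES starts at the empty graph. Its forward phase adds single edges to members of the current equivalence class while the score can be improved, and its backward phase deletes edges in the same way. Each step may take the best move \citep{chickering} or any improving move \citep{aragam}.

\begin{thm}
\label{thm:ges}
Assume \ref{A1}--\ref{A2} and run GES with the score \eqref{eq:score}.
\begin{enumerate}[(a)]
\item There are $q,\tau,C$, depending only on $(d,L,\omega)$, such that GES returns the equivalence class of $\gr$ with probability at least $1-\delta$ whenever $n\ge C\log(2/\delta)$.
\item With $q=\lceil\log n\rceil$ and $\tau=1/q$, GES returns the equivalence class of $\gr$ with probability tending to one.
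\end{enumerate}
\end{thm}

Part (a) is uniform over all DAGs and all combinations of mechanisms with the given bounds. Part (b) needs no knowledge of $L$ or $\omega$, so by Lemma~\ref{lem:compact} it applies to every network of rigid mechanisms.

\subsection{High-dimensional greedy search}

The constants in Theorem~\ref{thm:ges} depend on $d$ because GES may visit dense graphs and may rely on long active walks. Algorithm~\ref{alg:greedy} avoids both. Its forward phase builds $d$ small sets, called \emph{bags}, such that every family lies in some bag. Its backward phase removes the unnecessary edges inside the bags. We say that $S$ \emph{separates} $a$ and $b$ if $a,b\notin S$ and $\wh I(Z_a;Z_b\given Z_S)\le\tau$.

\begin{program}[t]
\textbf{Input:} binned data, the bounds $s$ and $L$, a threshold $\tau$, and an integer $M$.

\smallskip
\textbf{Subroutine} $\screen(j,U)$\textbf{.} Start from $A=\emptyset$. For $M$ steps, or until no node is left, add to $A$ a node $k\in U\setminus(A\cup j)$ that maximizes $\wh I(Z_j;Z_k\given Z_A)$. Return
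\[
\{k\in U\setminus j:\ \wh I(Z_k;Z_A)\ge\log L+2\}.
\]

\textbf{Forward phase.} Start with $U=\ver$ and no bags. While $U\ne\emptyset$:
\begin{enumerate}[nosep]
\item Call $S$ a \emph{trial set} for $j\in U$ if $j\notin S$, $|S|\le s$, and either $S\subset\screen(j,U)$ or $S\cup j$ is contained in an existing bag.
\item Find $j\in U$ and a trial set $S$ for $j$ that separates $j$ from each node of $U\setminus(S\cup j)$. If there is none, report failure.
\item Create the bag $S\cup j$ and remove $j$ from $U$.
\end{enumerate}

\smallskip
\textbf{Backward phase.}
\begin{enumerate}[nosep]
\item Join every two nodes that share a bag.
\item For each joined pair $a,b$, search the subsets of size at most $s$ of all bags for one that separates $a$ and $b$. If there is one, record it as $S_{ab}$ and delete the edge.
\item Mark an unshielded triple $a-c-b$ as a collider if $\{a,b,c\}$ lies in a bag and $c\notin S_{ab}$.
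\end{enumerate}

\smallskip
\textbf{Output:} the skeleton and the marked colliders.
\caption{Greedy search over bags.}
\label{alg:greedy}
\end{program}

\begin{thm}
\label{thm:highdim}
Assume \ref{A1}--\ref{A2}, and let $\gr$ have in-degree at most $s$. There are $q,\tau,M,C$, depending only on $(s,L,\omega)$, with the following property. If
\[
n\ge C\log(2d/\delta),
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg:greedy} returns the skeleton and unshielded colliders of $\gr$ in time at most $Cnd^3$.
\end{thm}

The order $\log d$ is optimal as soon as $s\ge1$ and some one-parent mechanism has modulus $\omega$. Indeed, use that mechanism on a single edge $1\to j$ and make all other nodes uniform. The $d-1$ resulting laws have different skeletons and are within divergence $\log L$ of the uniform law, so Fano's inequality applies.

For the random networks of Corollary~\ref{cor:random}, the modulus depends on $d$. Omitting the screening step gives a sample size that is polynomial in $1/\kappa_{s+2}$.

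\begin{cor}
\label{cor:polylog}
In the setting of Corollary~\ref{cor:random}, replace $\screen(j,U)$ by $U\setminus j$. For suitable $q$ and $\tau$, Algorithm~\ref{alg:greedy} then runs in time $n\,d^{O(s)}$ and recovers the equivalence class of $\gr$ with probability at least $1-2\delta$ whenever $n\ge C\{\log(ed/\delta)\}^C$, where $C=C(s,B,\sigma,L)$.
\end{cor}

\section{Discussion}
\label{sec:disc}

In nonparametric DAG models, faithfulness and its strong form follow from a generic property of the individual mechanisms. Structure learning can therefore be analyzed, as regression is, under assumptions on the factors of the model alone, with no assumption that these factors were chosen independently.

There are two limitations. First, generic mechanisms are not the only ones of interest. A mechanism that depends on two or more parents through one continuous scalar function, as in an additive noise model, is not rigid. Indeed, it has $f(\cdot\given t)=f(\cdot\given t')$ for some $t\ne t'$, and $Q=(\delta_t\otimes\delta_t-\delta_{t'}\otimes\delta_{t'})/2$ violates the definition. Near such mechanisms the modulus is necessarily small. Second, the constants are poor. Even for a polynomial modulus, \eqref{eq:kappa} is doubly exponentially small in $m$. We do not know the correct dependence on $m$, or whether GES itself can attain the guarantee of Theorem~\ref{thm:highdim}.

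\appendix

\section{Proofs for Section~\ref{sec:rigid}}

\subsection{Proof of Lemma~\ref{lem:compact}}

Let $\mathcal N_\eps$ be the set of $f\in\fcns_s$ for which some $Q\in\forms_s$ has $\rn{Q}\ge\eps$ and $\Leb\{Q_f=0\}\ge\eps$. The non-rigid mechanisms are exactly $\bigcup_k\mathcal N_{1/k}$.

Suppose that $f^n\to f$, that $Q^n\in\forms_s$ satisfies $\rn{Q^n}\ge\eps$, and that the sets $E_n=\{|Q^n_{f^n}|\le1/n\}$ have measure at least $\eps$. We claim that $f\in\mathcal N_\eps$. Pass to a subsequence along which $Q^n$ converges weak-$*$ to some $Q\in\forms_s$. The convergence is uniform on norm-compact sets of continuous functions. Hence $\rn{Q}\ge\eps$, and $Q^n_{f^n}\to Q_f$ pointwise. So $Q_f$ vanishes on $\limsup E_n$, which has measure at least $\eps$. This proves the claim.

The claim shows that each $\mathcal N_\eps$ is closed, which gives the first assertion. Now let $\mathcal K$ be a compact set of rigid mechanisms. By the claim, for each $\eps$ there is an integer $n$ such that $\Leb\{|Q_f|\le1/n\}<\eps$ whenever $f\in\mathcal K$ and $\rn{Q}\ge\eps$. The least such integer $n(\eps)$ is nonincreasing in $\eps$, so $\omega(\eps)=\min\{\eps,1/n(\eps)\}$ is a common modulus. \qed

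\subsection{Three lemmas on conditional covariances}

For nodes $a$ and $b$, possibly equal, and a value $z$ of $Z_S$, define
\[
\Delta(a,b\given z)=\max_{r,r'\in[0,1]}\big|\Cov\big(\varphi_r(X_a),\varphi_{r'}(X_b)\,\big|\,Z_S=z\big)\big|.
\]
For $h=0$, conditional laws are defined through the continuous positive density $p$. Taking $r=r'=0$ shows that $\Delta(a,a\given z)\ge\Var(X_a\given Z_S=z)$.

The first lemma passes dependence from a parent to its child.

\begin{lemma}
\label{lem:child}
Let $f_j$ have modulus $\omega$, let $S\cup b\subset\nd(j)$, let $k\in\pa(j)$, and let $0<\eps<1$. For every value $z$ of $Z_S$,
\[
\Delta(k,b\given z)\ge\eps\quad\Longrightarrow\quad\Delta(j,b\given z)\ge\frac{\omega(\eps)^3}{256L^5}.
\]
\end{lemma}

\begin{proof}
All moments are conditional on $Z_S=z$. Write $f=f_j$ and $T=X_{\pa(j)}$. By hypothesis there are $u\in\ramps$ and a ramp $\chi$ of $X_b$ with $|\Cov(u(T),\chi)|\ge\eps$. Define a signed measure $\mu$ by $\mu(w)=\Cov(w(T),\chi)$. Then $\mu(1)=0$ and $\|\mu\|\le\E|\chi-\E\chi|\le1/2$.

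Let $Q=\mu\otimes\delta_0+\delta_0\otimes\mu$, where $\delta_0$ is the point mass at the origin. Then $Q\in\forms_{|\pa(j)|}$ and $Q(u,1)=\mu(u)$, so $\rn{Q}\ge\eps$. Also $Q_f(y)=2f(y\given0)g(y)$, where $g(y)=\mu(f_y)$. By \eqref{eq:modulus} there is $y_0$ with
\[
|g(y_0)|\ge\gamma:=\omega(\eps)/(2L).
\]
The function $g$ is $(L/2)$-Lipschitz. Put $\eta=\gamma/(2L)$ and choose an interval $[r-\eta,r+\eta]\subset[0,1]$ that contains $y_0$. On this interval $g$ has constant sign and $|g|\ge\gamma/2$.

Given $(T,X_b,Z_S)$, the variable $X_j$ has density $f(\cdot\given T)$. Hence $\Cov(\phi(X_j),\chi)=\int\phi(y)g(y)\,dy$ for every bounded $\phi$. Take
\[
\phi(y)=\varphi_{r-\eta}(y)-2\varphi_r(y)+\varphi_{r+\eta}(y)=(\eta-|y-r|)_+,
\]
which has integral $\eta^2$. This gives $4\Delta(j,b\given z)\ge\eta^2\gamma/2$, which is the stated bound.
\end{proof}

The second lemma shows that conditioning on a later node preserves dependence, and creates it at a collider.

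\begin{lemma}
\label{lem:condition}
Let $f_j$ have modulus $\omega$, let $S\cup\{a,b\}\subset\nd(j)$, let $0<\eps<1$, and let $h\le\omega(\eps)/(2L^2)$. Let $z$ be a value of $Z_S$ such that either
\begin{enumerate}[(i),nosep]
\item $\Delta(a,b\given z)\ge\eps$, or
\item $\Delta(a,k\given z)\,\Delta(b,l\given z)\ge10\eps$ for some $k,l\in\pa(j)$, possibly equal.
\end{enumerate}
Then
\[
\Pr\Big\{\Delta(a,b\given Z_{S\cup j})<\frac{\omega(\eps)}{2L^2}\ \Big|\ Z_S=z\Big\}\le L\eps.
\]
\end{lemma}

\begin{proof}
Again condition on $Z_S=z$, and write $f=f_j$ and $T=X_{\pa(j)}$. Let $\phi$ and $\chi$ be ramps of $X_a$ and $X_b$, to be chosen below, and let $(\phi',\chi',T')$ be an independent copy of $(\phi,\chi,T)$. Define
\[
Q(u,v)=\tfrac12\,\E\big[(\phi-\phi')(\chi-\chi')\,u(T)\,v(T')\big].
\]
This is a symmetric signed measure with $\|Q\|\le1/2$, and
\begin{align}
\label{eq:det}
Q(w,w)=\E[w(T)\phi\chi]\,\E[w(T)]-\E[w(T)\phi]\,\E[w(T)\chi].
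\end{align}

We first choose $\phi$ and $\chi$ so that $\rn{Q}\ge\eps$. In case (i) this is possible because $Q(1,1)=\Cov(\phi,\chi)$. In case (ii), write $\alpha(w)=\Cov(\phi,w(T))$ and $\beta(w)=\Cov(\chi,w(T))$. Choose $\phi$, $\chi$ and $u,v\in\ramps$ with $|\alpha(u)\beta(v)|\ge10\eps$. For $w_1,w_2\in\ramps$, put $\bar w_i=w_i-\E w_i(T)$. Expanding the definition of $Q$ gives
\[
Q(\bar w_1,\bar w_2)=-\tfrac12\{\alpha(w_1)\beta(w_2)+\alpha(w_2)\beta(w_1)\}.
\]
By bilinearity, the left side is at most $\nu:=4\rn{Q}$ in absolute value. So $x=\alpha(u)\beta(v)$ and $x'=\alpha(v)\beta(u)$ satisfy
\[
|x+x'|\le2\nu,\qquad|xx'|=|\alpha(u)\beta(u)|\,|\alpha(v)\beta(v)|\le\nu^2.
\]
Therefore $x^2=x(x+x')-xx'\le2\nu|x|+\nu^2$, which gives $|x|\le(1+\sqrt2)\nu\le10\rn{Q}$. Thus $\rn{Q}\ge\eps$ in both cases.

By \eqref{eq:modulus}, the set $E=\{y:|Q_f(y)|<\omega(\eps)\}$ has measure at most $\eps$. A value of $Z_j$ specifies a bin, or a point if $h=0$. Let $w$ be the average of $f_y$ over $y$ in this bin. Conditioning on this value of $Z_j$ reweights the law of $(X_a,X_b,T)$ by $w(T)/\E w(T)$. By \eqref{eq:det}, the new covariance of $\phi$ and $\chi$ is $Q(w,w)/\{\E w(T)\}^2$.

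If the bin contains a point $y\notin E$, then $\|w-f_y\|_\infty\le Lh$, and so
\[
|Q(w,w)|\ge|Q_f(y)|-L^2h\ge\omega(\eps)/2.
\]
Since $\E w(T)\le L$, the covariance is then at least $\omega(\eps)/(2L^2)$ in absolute value. The event in the lemma therefore implies $X_j\in E$. This has probability at most $L\eps$, because the conditional density of $X_j$ is at most $L$.
\end{proof}

\begin{lemma}
\label{lem:pinsker}
If $a\neq b$, $h\le\lambda/2$ and $\Pr\{\Delta(a,b\given Z_S)\ge\lambda\}\ge1/2$, then $I(Z_a;Z_b\given Z_S)\ge\lambda^2/4$.
\end{lemma}

\begin{proof}
Fix $z$ with $\Delta(a,b\given z)\ge\lambda$. Replacing $X_a$ and $X_b$ by the midpoints of their bins changes a covariance of ramps by at most $h$. So some $[0,1]$-valued functions of $Z_a$ and $Z_b$ have conditional covariance at least $\lambda/2$ in absolute value. The conditional law of $(Z_a,Z_b)$ is then at total variation distance at least $\lambda/2$ from the product of its marginals. By Pinsker's inequality, the divergence between the two is at least $\lambda^2/2$. Now average over $z$.
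\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Finitely many rigid mechanisms have a common modulus by Lemma~\ref{lem:compact}, so (a) follows from (b) with $h=0$.

For (b), note that the sequence $\lambda_i$ in \eqref{eq:kappa} is decreasing and that $h\le\lambda_m/2$. We prove the following by induction on $i=0,\ldots,m$.

\medskip\noindent
\emph{Claim. Let $a$ and $b$, possibly equal, be joined by a walk of length $\ell$ that is active given $S$, where $\ell+|S|\le i$. If the mechanisms on the walk and in $S$ have modulus $\omega$, then}
\begin{align}
\label{eq:claim}
\Pr\{\Delta(a,b\given Z_S)<\lambda_i\}\le(2^i-1)L\lambda_0.
\end{align}

Fix a topological order of $\gr$, and let $j$ be the last node of $S\cup\{a,b\}$. The other nodes of this set are in $\nd(j)$. For $i\ge1$, put $\eps=\lambda_{i-1}^2/10$.

\emph{Case 1: $j=a=b$.} This includes the base case $i=0$. Given $Z_S$, the density of $X_j$ is a mixture of the densities $f_j(\cdot\given t)$, so it is at least $1/L$. Hence $\Delta(a,a\given Z_S)\ge1/(12L)\ge\lambda_i$ surely.

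\emph{Case 2: $j\in\{a,b\}$ and $a\ne b$.} By symmetry let $j=a$. Starting from any position on the walk and following arrows along it, we reach an endpoint or a collider. So every node on the walk belongs to $S\cup\{a,b\}$ or is an ancestor of one of its members, and none comes after $j$. The second node $k$ of the walk is therefore a parent of $j$. It is an endpoint or a non-collider, so $k\notin S$. The rest of the walk joins $k$ to $b$, is active given $S$, and has length $\ell-1$. By induction, $\Delta(k,b\given Z_S)\ge\lambda_{i-1}\ge\eps$ outside an event of probability $(2^{i-1}-1)L\lambda_0$. Lemma~\ref{lem:child} gives \eqref{eq:claim}.

\emph{Case 3: $j\in S$.} Put $S'=S\setminus j$. If the walk avoids $j$, then it is active given $S'$, and we apply the induction hypothesis to it. Otherwise every visit to $j$ is a collider. Let $k$ be the node just before the first visit and $l$ the node just after the last visit. Both are parents of $j$ and, as in Case 2, both are outside $S$. The initial segment from $a$ to $k$ and the final segment from $l$ to $b$ avoid $j$, so they are active given $S'$. We apply the induction hypothesis to both segments.

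In either situation, outside an event of probability $2(2^{i-1}-1)L\lambda_0$, the value of $Z_{S'}$ satisfies (i) or (ii) of Lemma~\ref{lem:condition}. That lemma applies because $h\le\lambda_i\le\omega(\eps)/(2L^2)$. It adds at most $L\eps\le L\lambda_0$ to the failure probability, which gives \eqref{eq:claim}.

This proves the claim. At $i=m$ the right side of \eqref{eq:claim} is at most $1/12$, so Lemma~\ref{lem:pinsker} gives $I(Z_a;Z_b\given Z_S)\ge\lambda_m^2/4=\kappa_m$. \qed

\section{Proofs for Section~\ref{sec:generic}}

\subsection{Proof of Proposition~\ref{prop:mixture}}

Suppose that $Q_f$ vanishes on a set of positive measure. We show that $Q=0$. The functions $u_i(t)=K(t-c_i)/D(t)$ are uniformly bounded, and
\[
Q_f(y)=\sum_{i,i'}w_iw_{i'}\,Q(u_i,u_{i'})\,e^{-(a_i-a_{i'})^2/4\sigma^2}\exp\Big\{-\frac{1}{\sigma^2}\Big(y-\frac{a_i+a_{i'}}{2}\Big)^2\Big\}.
\]
The right side is the convolution of a Gaussian with a finite signed measure. It is real analytic on $\R$, so it vanishes identically. Taking Fourier transforms shows that the measure is zero. Its atoms $(a_i+a_{i'})/2$, $i\le i'$, are distinct and $Q$ is symmetric, so $Q(u_i,u_{i'})=0$ for all $i$ and $i'$.

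It follows that the analytic function
\[
(c,c')\mapsto\iint e^{(c\cdot t+c'\cdot t')/\sigma^2}\,\frac{K(t)K(t')}{D(t)D(t')}\,Q(dt,dt')
\]
vanishes at every $(c_i,c_{i'})$, hence on an open set, and hence everywhere. A compactly supported signed measure is determined by its Laplace transform. Since $K/D>0$, we conclude that $Q=0$. \qed

\subsection{Proof of Theorem~\ref{thm:smoothed}}

Constants in this proof depend only on $(s,B,\sigma,L)$. We use two classical facts.
\begin{itemize}
\item Let $P$ be a polynomial of degree at most two in one or two independent variables, each uniform on $[-1,1]$. If some coefficient of $P$ is at least $A>0$ in absolute value, then $\Pr(|P|\le\eta A)\le C\sqrt\eta$. This follows from the inequality of \citet{carbery} and the equivalence of norms on such polynomials.
\item A function in a fixed ball of $C^\rho([0,1]^s)$ is uniformly within $CR^{-\rho}$ of a polynomial of degree at most $R$ in each variable (Jackson's theorem).
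\end{itemize}
Fix $\eps\in(0,1]$ and $N=2^J$. Put $\theta=c_1N^{-4}\eps^{2\rho+9}$, where $c_1\le1$ is chosen in Step 2.

\emph{Step 1: a large coefficient.} Fix $Q\in\forms_s$ with $\rn{Q}\ge\eps$. For $l\ge1$,
\[
\int_0^1\varphi_r(x)\cos(\pi lx)\,dx=\frac{\cos(\pi l)-\cos(\pi lr)}{(\pi l)^2}.
\]
So every element of $\ramps$ is uniformly within $\eps/8$ of a linear combination of elements of $\mathcal C$ of frequency at most $C/\eps$, whose coefficients have absolute sum at most $C$. Hence there are $u,v\in\mathcal C$ of frequency at most $C/\eps$ with $|Q(u,v)|\ge c\eps$. They satisfy $b_ub_v\ge c\eps^{2\rho+4}$.

\emph{Step 2: a single $Q$.} Condition on all coefficients of $W$ at levels other than $J$. For $y\in I_i=[i/N,(i+1)/N]$, the function $f_y$ then depends only on the block $(\xi_{Jiw})_{w\in\mathcal C}$. These blocks are independent for different $i$.

We have $|\psi(Ny-i)|\ge\eps/4$ on all but a fraction $\eps/4$ of $I_i$. For such $y$, fix all other variables and view $Q_f(y)$ as a polynomial of degree at most two in $\xi_{Jiu}$ and $\xi_{Jiv}$, which coincide if $u=v$. The coefficient of $\xi_{Jiu}\xi_{Jiv}$ has absolute value at least
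\[
\sigma^2N^{-4}\psi(Ny-i)^2\,b_ub_v\,|Q(u,v)|\ge cN^{-4}\eps^{2\rho+7}.
\]
By the first fact, $\Pr\{|Q_f(y)|<2\theta\}\le\eps/4$ if $c_1$ is small enough.

Let $F_i$ be the fraction of $I_i$ on which $|Q_f|<2\theta$. The $F_i$ are conditionally independent and lie in $[0,1]$. By Fubini's theorem their means are at most $\eps/2$. Hoeffding's inequality gives
\begin{align}
\label{eq:oneform}
\Pr\big[\Leb\{|Q_f|<2\theta\}>\eps\big]\le e^{-N\eps^2/2}.
\end{align}

\emph{Step 3: all $Q$.} For every realization and every $y$, the function $f_y$ lies in a fixed ball of $C^\rho$. By the second fact, it is within $c_2\theta$ of a fixed space $\mathcal P$ of polynomials with $\dim\mathcal P\le C\theta^{-s/\rho}$, where $c_2$ is a small constant. Give $\mathcal P$ the uniform norm. The restrictions of the elements of $\forms_s$ to $\mathcal P\times\mathcal P$ lie in the unit ball of the normed space of bilinear forms on $\mathcal P$. This space has dimension at most $C\theta^{-2s/\rho}=C\theta^{-1/8}$.

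Take a maximal subset of $\{Q\in\forms_s:\rn{Q}\ge\eps\}$ whose restrictions are $c_2\theta$-separated. This subset is deterministic, and by the volume bound the logarithm of its size is at most
\[
C\theta^{-1/8}\log(C/\theta)\le C\theta^{-1/6}\le CN^{2/3}\eps^{-(2\rho+9)/6}.
\]
This is at most $N\eps^2/4$ once $N\ge C_3\eps^{-(\rho+11)}$, where we take $C_3\ge4$. If $c_2$ is small enough, every $Q$ with $\rn{Q}\ge\eps$ has a neighbour $Q'$ in the subset with $\sup_y|Q_f(y)-Q'_f(y)|\le\theta$. A union bound in \eqref{eq:oneform} now shows that, with probability at least $1-e^{-N\eps^2/4}$,
\[
\Leb\{|Q_f|<\theta\}\le\eps\quad\text{for all }Q\in\forms_s\text{ with }\rn{Q}\ge\eps.
\]

\emph{Step 4: all $\eps$.} For each $\eps=2^{-k}$, $k\ge1$, let $N$ be the least power of two that is at least $C_3x\eps^{-(\rho+11)}$. Then $\theta\ge cx^{-4}\eps^{6\rho+53}$. The failure probabilities sum to at most $\sum_{k\ge1}\exp(-2^kx)\le e^{-x}$. A general $\eps$ is handled by rounding down to one of these values and decreasing $c$. \qed

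\subsection{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor:baire}]
By Lemma~\ref{lem:compact} it suffices to prove density, and we may assume $s\ge1$. Extend $f\in\fcns_s$ to be even and $2$-periodic in each variable, and convolve it with a narrow product of smooth even probability densities. The result $\tilde f$ is smooth, lies in $\fcns_s$, and is close to $f$. For small $\eta>0$, the mechanism $g=(1-\eta)\tilde f+\eta$ is also close to $f$, and it satisfies the upper, lower and Lipschitz bounds of $\fcns_s$ strictly. So $g+\sigma W$ is a smoothed mechanism for all small $\sigma$. It is almost surely rigid, by Theorem~\ref{thm:smoothed} with $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Apply Theorem~\ref{thm:smoothed} at each non-root node with $x=\log(ed/\delta)$, and take a union bound. Roots have modulus $\eps/L^2$. This gives a common modulus of the form $cx^{-4}\eps^{C}$, which we substitute into \eqref{eq:kappa}.
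\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
On the open set of $(\alpha,v,\beta,v')$ with $\beta\ne0$ and $v,v'>0$, the maps to $(\alpha,v)$ and to $(\beta,-\alpha\beta,v')$ are submersions. Under a submersion, preimages of null sets are null and preimages of meagre sets are meagre. So some point is mapped into both $E_1$ and $E_2$. Let $X_2=\alpha X_1+N_2$ and $X_3=\beta X_2-\alpha\beta X_1+N_3$, with noise variances $v$ and $v'$. Then $X_3=\beta N_2+N_3$ is independent of its parent $X_1$.
\end{proof}

\section{Proofs for Section~\ref{sec:struct}}

\subsection{Binning and estimation errors}

\begin{lemma}
\label{lem:null}
Assume \ref{A1} and let $h>0$.
\begin{enumerate}[(a),nosep]
\item If $b\in\nd(j)\setminus\pa(j)$, then $I(Z_j;Z_b\given Z_{\pa(j)})\le L^3h^2$.
\item If $a$ and $b$ are $d$-separated by $S$, then $I(Z_a;Z_b\given Z_S)\le dL^3h^2$.
\end{enumerate}
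\end{lemma}

\begin{proof}
Let $\bar f_j$ be obtained by averaging $f_j$ over each cell of the grid. It is a conditional density with $\bar f_j\ge1/L$ and $|f_j-\bar f_j|\le Lh$. Bounding $\KL$ by the $\chi^2$ divergence gives $\KL(f_j(\cdot\given t)\,\|\,\bar f_j(\cdot\given t))\le L^3h^2$ for all $t$.

For any kernel $\pi(\cdot\given z_S)$,
\begin{align}
\label{eq:variational}
I(Z_a;Z_b\given Z_S)\le\E\,\KL\big(\Pr(Z_a\in\cdot\given Z_b,Z_S)\,\big\|\,\pi(\cdot\given Z_S)\big).
\end{align}
For (a), let $\pi$ be the kernel induced by $\bar f_j$, and use convexity of $\KL$ and the data processing inequality. For (b), let $\bar p=\prod_j\bar f_j$. Under $\bar p$ the vector $Z$ is Markov to $\gr$, so the law of $Z_a$ given $(Z_b,Z_S)$ depends only on $Z_S$. Taking this law as $\pi$, the right side of \eqref{eq:variational} is at most $\KL(p\,\|\,\bar p)\le dL^3h^2$.
\end{proof}

\begin{lemma}
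\label{lem:estimate}
Let $0<\eta\le1$ and $n\ge r(5q^r/\eta)^4\log(4dq/\delta)$. With probability at least $1-\delta$, we have $|\wh I-I|<\eta$ for every conditional or unconditional mutual information that involves at most $r$ of the variables $Z_j$.
\end{lemma}

\begin{proof}
There are at most $(dq+1)^r$ cells defined by $r$ or fewer variables. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of their probabilities are estimated within $\theta=(\eta/5q^r)^2$. For $x,y\in[0,1]$ with $|x-y|\le1/2$,
\[
|x\log x-y\log y|\le-|x-y|\log|x-y|\le|x-y|^{1/2}.
\]
So each entropy is estimated within $q^r\sqrt\theta=\eta/5$. A mutual information is a signed sum of at most four entropies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ges}}

Let $\kappa=\kappa_{3d}$. A shortest active walk between two nodes never enters the same node twice with the same arrow direction, since the part in between could be cut out. Its length is therefore at most $2d$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:null}, when $h\le\sqrt\kappa$ the quantity $I(Z_a;Z_b\given Z_S)$ is at least $\kappa$ for $d$-connected pairs and at most $dL^3h^2$ for $d$-separated pairs.

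For (a), take $q=\lceil(4dL^3/\kappa)^{1/2}\rceil$ and $\tau=\kappa/2$, and apply Lemma~\ref{lem:estimate} with $r=d$ and $\eta=\tau/2$. For (b), we have $dL^3h^2\le\tau/2$ and $2\tau\le\kappa$ for large $n$. The same lemma applies for large $n$ with $\eta=\tau/2$ and $\delta=1/n$. In both cases, with the required probability, $\wh I(Z_a;Z_b\given Z_S)$ is above $\tau$ for all $d$-connected pairs and below $\tau$ for all $d$-separated pairs.

On this event the argument of \citet{chickering} applies, and we recall it. Let $\grH$ be a DAG in the class at which the forward phase stops. No edge $k\to j$ with $k\in\nd_\grH(j)\setminus\pa_\grH(j)$ improves the score. So in $\gr$, the set $\pa_\grH(j)$ $d$-separates $j$ from each such $k$, and hence from all of them jointly. Thus $p$ factorizes over $\grH$.

In the backward phase, an edge $k\to j$ is deleted only if $X_k$ and $X_j$ are independent given the other parents of $j$. This preserves the factorization. Since $p$ is faithful to $\gr$, every $d$-separation of the current DAG holds in $\gr$. By \citet[Theorem 4]{chickering}, the current DAG can then be reached from $\gr$ by single-edge additions and equivalence-preserving edge reversals. If it is not equivalent to $\gr$, undoing the last addition is a deletion from a member of the current class after which $p$ still factorizes. By faithfulness this deletion corresponds to a $d$-separation in $\gr$, so it improves the score. The backward phase therefore stops only at the class of $\gr$. \qed

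\subsection{Screening}

Define
\[
\Lambda=2\log L+3,\quad
v=\frac{e^{-4\Lambda}}{8\pi e},\quad
\lambda'=\frac{\omega(v)^3}{256L^5},\quad
\kappa'=\frac{\lambda'^2}{4},\quad
M=\Big\lfloor\frac{2\log L}{\kappa'}\Big\rfloor+1.
\]

\begin{lemma}
\label{lem:screen}
Assume \ref{A1}--\ref{A2} and $0<h\le\sqrt{\kappa'}$. Suppose that $|\wh I-I|<\kappa'/4$ for every mutual information involving at most $M+1$ variables. Then for all $U$ and $j\in U$:
\begin{enumerate}[(a),nosep]
\item $|\screen(j,U)|\le M\log q$;
\item if $U\setminus j\subset\nd(j)$, then $\pa(j)\cap U\subset\screen(j,U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any set $D\subset\ver$, the density of $X_D$ is at most $L^{|D|}$. To see this, bound the factors $f_k$, $k\in D$, by $L$ in \eqref{eq:model}, and integrate out the other variables in reverse topological order. Hence $H(Z_D)\ge|D|\log(q/L)$.

(a) Let $A$ be the final set built by the subroutine and let $D$ be its output. Each $k\in D$ has $I(Z_k;Z_A)\ge\log L+1$, so $H(Z_k\given Z_A)\le\log(q/L)-1$. Therefore
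\[
M\log q\ge H(Z_A)\ge I(Z_D;Z_A)\ge H(Z_D)-\sum_{k\in D}H(Z_k\given Z_A)\ge|D|.
\]

(b) We first show that for every $A\subset\nd(j)$, of any size, and every $k\in\pa(j)$,
\begin{align}
\label{eq:gain}
I(Z_k;Z_A)\le\log L+3\quad\Longrightarrow\quad I(Z_j;Z_k\given Z_A)\ge\kappa'.
\end{align}
Under the hypothesis, the nonnegative quantity $\log q-H(Z_k\given Z_A=z)$ has mean at most $\Lambda$. So it is at most $2\Lambda$ for a set of $z$ of probability at least $1/2$. Condition on such a $z$, and let $\tilde X$ be uniform on the bin $Z_k$. The differential entropy of $\tilde X$ is at least $-2\Lambda$. Since Gaussians maximize entropy for a given variance, $\Var\tilde X\ge e^{-4\Lambda}/(2\pi e)=4v$. Also $|\tilde X-X_k|\le h\le\sqrt v$. Hence $\Delta(k,k\given z)\ge\Var(X_k\given Z_A=z)\ge v$. Lemma~\ref{lem:child} with $b=k$ gives $\Delta(j,k\given z)\ge\lambda'$, and Lemma~\ref{lem:pinsker} gives \eqref{eq:gain}.

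Now suppose that some $k\in\pa(j)\cap U$ is not returned. Then the hypothesis of \eqref{eq:gain} holds for the final set $A$, and hence for all earlier ones. In particular $k$ is never selected, so the subroutine runs for all $M$ steps with $k$ available. At each step, the selected node has true conditional mutual information with $Z_j$ at least $\kappa'-2(\kappa'/4)=\kappa'/2$. By the chain rule, $I(Z_j;Z_A)\ge M\kappa'/2>\log L$. On the other hand, $A\subset\nd(j)$, so the density of $X_j$ given $Z_A$ is at most $L$. This gives $I(Z_j;Z_A)\le\log q-\log(q/L)=\log L$, a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:highdim} and Corollary~\ref{cor:polylog}}

Let $\kappa=\kappa_{s+2}$ and $\tau=\kappa/2$, take $M$ as above, and let $q$ be the least integer with $q^{-2}\le\min\{\kappa/(4L^3),\kappa'\}$. We work on the event of Lemma~\ref{lem:estimate} with $r=\max\{M+1,s+2\}$ and $\eta=\min\{\kappa,\kappa'\}/4$. None of these numbers depends on $d$, which gives the stated sample size. On this event Lemma~\ref{lem:screen} applies, and Theorem~\ref{thm:main} and Lemma~\ref{lem:null}(a) give two properties.
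\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} If $|S|\le s$ and $a\neq b$ are joined by a walk of length at most two that is active given $S$, then $S$ does not separate $a$ and $b$.
\item\label{T2} The set $\pa(j)$ separates $j$ from each node of $\nd(j)\setminus\pa(j)$.
\end{enumerate}

\emph{Families are contained in bags.} Let $k$ be the first member of a family $\fa(c)$ to be removed from $U$, and let $S\cup k$ be the bag created at that time. We claim that $\fa(c)\subset S\cup k$. All members of $\fa(c)$ are in $U$ at that time, so any of them outside $S\cup k$ is separated from $k$ by $S$. If $k=c$, every other member is adjacent to $k$, and so lies in $S$ by \ref{T1}. If $k\in\pa(c)$, then $c\in S$ for the same reason. Any other parent $l$ of $c$ then lies in $S$ as well, since otherwise $k\to c\leftarrow l$ would be active given $S$.

\emph{The forward phase does not fail.} Let $j$ be the last node of the current set $U$ in a topological order, so that $U\setminus j\subset\nd(j)$. If $\pa(j)\subset U$, then $\pa(j)\subset\screen(j,U)$ by Lemma~\ref{lem:screen}. Otherwise some member of $\fa(j)$ has already been removed, and $\fa(j)$ lies in an existing bag. In both cases $\pa(j)$ is a trial set for $j$, and it meets the requirement of step 2 by \ref{T2}. The algorithm may choose a different node or trial set, but the preceding paragraph applies to any choice. So the phase ends with every family contained in a bag.

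\emph{The backward phase is correct.} Adjacent nodes share a family, and hence a bag, and by \ref{T1} their edge is never deleted. If $a$ and $b$ are not adjacent, we may assume that $b\in\nd(a)$. Then $\pa(a)$ is a subset of a bag and separates them by \ref{T2}. So the skeleton is correct.

Consider an unshielded triple $a-c-b$. If it is a collider, then it lies in $\fa(c)$, and hence in a bag. It is active given any $S$ that contains $c$ and avoids $a$ and $b$, so $c\notin S_{ab}$ by \ref{T1}. If it lies in a bag and is not a collider, then it is active given any $S$ that avoids $a$, $b$ and $c$, so $c\in S_{ab}$. Thus exactly the colliders are marked.

\emph{Running time.} Implied constants depend on $(s,L,\omega)$. Each $\wh I$ is computed in time $O(n)$. A call to $\screen$ takes $O(d)$ such evaluations. By Lemma~\ref{lem:screen}(a), each call contributes $O(1)$ trial sets, and each bag also contributes $O(1)$. Testing a trial set takes at most $d$ evaluations. So each of the $d$ rounds of the forward phase takes $O(d^2)$ evaluations. The backward phase tests $O(d)$ pairs against $O(d)$ sets. The total time is $O(nd^3)$, which proves Theorem~\ref{thm:highdim}.

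For Corollary~\ref{cor:polylog}, work on the event of Corollary~\ref{cor:random}. With $U\setminus j$ in place of $\screen(j,U)$, the correctness proof uses only \ref{T1} and \ref{T2}. It is therefore enough to take $q=\lceil(4L^3/\kappa)^{1/2}\rceil$, $\tau=\kappa/2$, $r=s+2$ and $\eta=\kappa/4$. The sample size in Lemma~\ref{lem:estimate} is then at most a polynomial in $1/\kappa$ times $\log(ed/\delta)$, and Corollary~\ref{cor:random} bounds $1/\kappa$. Each node has at most $(d+1)^s$ trial sets, which gives the running time. \qed

\end{document}
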